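# Separating the backward and two-way entanglement sharing capacities of a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many of the best protocols for sharing entanglement across a noisy channel use classical messages only from the receiver to the sender. We prove that this restriction can cost almost all of the capacity. For every prime power $d$ we give an explicit channel with input dimension $d^2$ whose two-way capacity is $\log d$ and whose backward capacity is below $\log 3$. Up to an additive constant, no channel with this input dimension has a larger gap. A gap already occurs for a two-qubit input. More generally, any finite-dimensional channel, such as the damping-dephasing channel, can be built into a larger channel with the same two-way capacity and an arbitrarily small backward capacity. These results follow from a new single-letter upper bound on the backward capacity of every finite-dimensional channel. The bound is a semidefinite program. It allows quantum memory and any number of feedback rounds, it also applies to secret key, and above it the fidelity decays exponentially.

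## 1 Introduction

A sender, Alice, and a receiver, Bob, can use a noisy quantum channel many times to build up noiseless entanglement. Their best rate depends on which classical messages are free. Following Siddhu, Abdelhadi, Jochym-O'Connor and Smolin [SAJS24], we write $\mathcal E$ for the capacity without messages, $\mathcal E_\leftarrow$ when only Bob may send them, and $\mathcal E_\leftrightarrow$ when both parties may. Then

$$
\mathcal E\le \mathcal E_\leftarrow\le\mathcal E_\leftrightarrow .
$$

Forward messages alone never raise $\mathcal E$ [BDSW96, BKN00], while backward messages can [BDS97, GPLS09]. This leaves the second inequality. Once Bob can talk to Alice, is there any gain in letting her reply?

Familiar examples show no gain. The two capacities agree for the erasure, dephasing and pure-loss channels [BDS97, GPLS09, PLOB17]. The dual-rail and triple-rail protocols that beat the reverse coherent information under damping noise use only backward messages [SAJS24, AJSS24]. The standard retrocorrectable channels of Bennett, Devetak, Shor and Smolin were designed to benefit from two-way communication, yet they too produce their entanglement with backward messages alone [BDSS06]. Leung, Lim and Shor separated backward from two-way assistance for a different task, the transmission of an unknown quantum state [LLS09]. Their example is the erasure channel, for which $\mathcal E_\leftarrow=\mathcal E_\leftrightarrow$. To our knowledge, no channel with $\mathcal E_\leftarrow<\mathcal E_\leftrightarrow$ was known.

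For a fixed shared state, one-way and two-way distillation can be separated by a no-cloning argument that makes the one-way rate zero [BDSW96]. That route is closed for channels. Alice can send the forward messages of any finite protocol through the channel itself, so $\mathcal E_\leftarrow$ is positive whenever $\mathcal E_\leftrightarrow$ is. She can also spend entanglement from earlier rounds to send these messages faster. A converse must control all such strategies. The upper bounds on $\mathcal E_\leftarrow$ that we know of are bounds on $\mathcal E_\leftrightarrow$ as well, so they cannot separate the two [TGW14, PLOB17, WTB17, FF21, Pir26a, Pir26b]. The feedback bounds of [DKQ+20, Wil26] concern classical messages and shared randomness.

In this work we give a converse that depends on the direction of communication. It follows two replicas of Alice interacting with a single Bob. A backward message can be handed to both replicas at no cost, while each channel use costs a factor $\Gamma$ given by a semidefinite program. Since Bob cannot be maximally entangled with both replicas, $\log\Gamma$ bounds the backward capacity (Theorem 1).

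We apply this bound to a channel that hides a $d$-dimensional input on one of $k$ rails, where $k$ is a prime power. After a backward message, Alice can learn which rail was used. If she may reply, the channel becomes noiseless and yields $\log d$ ebits. If she may not, it yields at most $\log\big(1+2(d-1)/(k+1)\big)$ ebits or secret bits per use (Theorem 2). At $k=d$ the gap is the largest possible for the input dimension, up to an additive constant. This also determines all the limiting values that the two capacities can take together, per input qubit (Theorem 3).

Several ingredients come from earlier work. A control input, measured in a random basis that only Bob is told, is the *echo* mechanism of [BDSS06]. There the outcome selects a unitary, which Alice can undo on her side. Here it selects a subsystem, which Bob has to find. Hiding one system among decoys is familiar from port-based teleportation and convex splitting [IH08, ADJ17]. Our converse is a form of the second moment method. Its last step is a monogamy estimate of the kind used in [TFKW13, KDWW19] and, for secret key, in [SW24]. The new step is a positivity condition that carries the second moment through an adaptive protocol.

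## 2 Preliminaries

### 2.1 Operators and norms

All Hilbert spaces are finite dimensional, and $\log$ has base 2. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\mathcal I_d$ for the identity channel in dimension $d$. The projector onto $L^{-1/2}\sum_{i=1}^L|ii\rangle$ is $\Phi_L$.

The diamond norm of a linear map $\mathcal M$ is

$$
\|\mathcal M\|_\diamond=\sup\big\{\|(\mathcal M\otimes\mathcal I)(Z)\|_1:\ \|Z\|_1\le1\big\},
$$

where the reference system is arbitrary and $Z$ need not be Hermitian. By the singular value decomposition, it is enough to take $Z=|u\rangle\langle v|$ with unit vectors $u,v$. Every channel has diamond norm one.

### 2.2 Protocols and capacities

A *backward step* is a channel on Alice's and Bob's systems of the form

$$
\Lambda=\sum_m\mathcal P_m\otimes\mathcal Q_m. \tag{1}
$$

Bob's maps $\mathcal Q_m$ are completely positive and sum to a channel. He announces the outcome $m$, and Alice applies the channel $\mathcal P_m$. Any finite sequence of local operations and backward messages has this form.

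A *backward protocol* over channels $\mathcal N_1,\dots,\mathcal N_n$ starts from one-dimensional systems and applies a backward step. This step can prepare any separable state. Then, for $t=1,\dots,n$, Alice sends part of her system to Bob through $\mathcal N_t$, and another backward step follows. Memories and messages may have any finite size. A two-way protocol also allows messages from Alice to Bob.

A protocol of *size* $L$ ends with two $L$-dimensional registers, $\hat A$ and $\hat B$. For entanglement sharing, its fidelity is $F=\operatorname{Tr}(\Phi_L\rho_{\hat A\hat B})$. For key sharing, an eavesdropper $E$ holds every channel environment and a copy of every message, and

$$
F=\max_{\omega_E}\big\|\sqrt{\rho_{\hat A\hat BE}}\,\sqrt{\kappa}\big\|_1^2,
\qquad
\kappa=\frac1L\sum_i|ii\rangle\langle ii|\otimes\omega_E, \tag{2}
$$

where $\omega_E$ is a density operator. A capacity of $\mathcal N$ is the supremum of the rates $(\log L)/n$ achievable over $n\to\infty$ uses of $\mathcal N$ with $F\to1$. This defines $\mathcal E_\leftarrow$ and $\mathcal E_\leftrightarrow$, and the key capacities $\mathcal K_\leftarrow\ge\mathcal E_\leftarrow$ and $\mathcal K_\leftrightarrow\ge\mathcal E_\leftrightarrow$.

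Let $S$ be the von Neumann entropy and $\mathcal N^c$ the complement of $\mathcal N$. The coherent information is $I_c(\mathcal N,\rho)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$. We use two known bounds:

$$
\max_\rho I_c(\mathcal N,\rho)\le\mathcal E(\mathcal N),
\qquad
\mathcal K_\leftrightarrow(\mathcal N)\le\frac12\max_\rho\big[S(\rho)+I_c(\mathcal N,\rho)\big]. \tag{3}
$$

The first is the Lloyd–Shor–Devetak theorem [Dev05]. The second is the squashed entanglement bound of [TGW14] with a trivial squashing channel. They give $\mathcal E_\leftrightarrow(\mathcal I_d)=\mathcal K_\leftrightarrow(\mathcal I_d)=\log d$.

### 2.3 Mutually unbiased bases

Throughout, $k\ge2$ is a prime power. Then $\mathbb C^k$ has $k+1$ mutually unbiased orthonormal bases $\{|e^\theta_x\rangle\}_{x=1}^k$, labelled by $\theta=0,\dots,k$ [WF89]. Their projectors $P^\theta_x$ form a 2-design [KR05]:

$$
\sum_{\theta,x}P^\theta_x\otimes P^\theta_x=\mathbb I+\mathbb S\le2\,\mathbb I, \tag{4}
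$$

where $\mathbb S$ swaps the two factors. Thus two systems measured in the same random basis give equal outcomes with probability at most $2/(k+1)$, even if they are entangled. For $k=2$ the bases are the eigenbases of the three Pauli matrices.

## 3 Hidden-Rail Channel

### 3.1 Noiseless rails

The channel $\mathcal R_{d,k}$ has a *data* input of dimension $d\ge2$ and a *control* input of dimension $k$. Its output is a classical label together with $k$ *rails*, each of dimension $d$.

The channel picks $\theta$ uniformly and measures the control in basis $\theta$. On outcome $x$, it places the data on rail $x$ and fills the other rails with maximally mixed states. Bob receives $\theta$ and all the rails, but he does not receive $x$.

Let $X^{(x)}$ denote the operator that acts as $X$ on rail $x$ and as the identity on the other rails. For operators $X$ on the data and $C$ on the control,

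$$
\mathcal R_{d,k}(X\otimes C)=\frac1{k+1}\sum_{\theta,x}\operatorname{Tr}(P^\theta_xC)\;|\theta\rangle\langle\theta|\otimes\frac{X^{(x)}}{d^{\,k-1}}. \tag{5}
$$

The input dimension is $dk$ and the output dimension is $(k+1)d^k$.

### 3.2 Noisy rails

Let $\mathcal N$ be any channel with input dimension $d$. Its hidden-rail version applies $\mathcal N$ to every rail:

$$
\mathcal N^{[k]}=(\mathcal I_{k+1}\otimes\mathcal N^{\otimes k})\circ\mathcal R_{d,k}. \tag{6}
$$

In particular $\mathcal I_d^{[k]}=\mathcal R_{d,k}$.

## 4 Entanglement Distillation over the Hidden-Rail Channel

### 4.1 Two-way distillation

With two-way communication, hiding the rail has no effect.

**Lemma 1.** $\mathcal E_\leftrightarrow(\mathcal N^{[k]})=\mathcal E_\leftrightarrow(\mathcal N)$ and $\mathcal K_\leftrightarrow(\mathcal N^{[k]})=\mathcal K_\leftrightarrow(\mathcal N)$.

*Proof.* To obtain $\mathcal N$ from $\mathcal N^{[k]}$, Alice feeds half of $\Phi_k$ into the control. The channel's measurement leaves her half in the complex conjugate of $|e^\theta_x\rangle$. Bob announces $\theta$. Alice measures in the conjugate basis, learns $x$ and announces it. Bob keeps rail $x$.

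To obtain $\mathcal N^{[k]}$ from $\mathcal N$, Alice picks $\theta$, measures the control herself, announces $(\theta,x)$ and sends the data through $\mathcal N$. Bob puts the output on rail $x$, prepares $\mathcal N(\mathbb I/d)$ on the other rails, and discards $x$.

Both simulations are exact and take one channel use. By uniqueness of the Stinespring dilation, the eavesdropper's systems in a simulation can be obtained from the environment of the simulated channel. So both simulations also preserve secrecy. ∎

### 4.2 A backward only bound for every channel

Let $\mathcal T$ be a linear map from operators on $\mathcal H_a$ to operators on $\mathcal H_b$, with $\mathcal T(X^\dagger)=\mathcal T(X)^\dagger$. Let $\sigma$ be a density operator on $\mathcal H_b$, and let $\mathcal M$ be a linear map from operators on $\mathcal H_a\otimes\mathcal H_a$ to operators on $\mathcal H_b$. We say that $(\sigma,\mathcal M)$ *covers* $\mathcal T$ if, for every finite list of operators $X_1,\dots,X_r$ on $\mathcal H_a$,

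$$
G(X_1,\dots,X_r):=
\begin{pmatrix}
\sigma & \big[\mathcal T(X_j)\big]_j\\[3pt]
\big[\mathcal T(X_i^\dagger)\big]_i & \big[\mathcal M(X_i^\dagger\otimes X_j)\big]_{i,j}
\end{pmatrix}\ge0. \tag{7}
$$

The blocks are indexed by $0,1,\dots,r$. The map $\mathcal M$ need not be positive, and it need not preserve Hermiticity. For a channel $\mathcal N$, define

$$
\Gamma(\mathcal N)=\inf\big\{\|\mathcal M\|_\diamond:\ (\sigma,\mathcal M)\text{ covers }\mathcal N\big\}. \tag{8}
$$

It is enough to check (7) on one operator basis, because the matrix for any other list is then of the form $V^\dagger GV$. So covering is a single linear matrix inequality in $(\sigma,\mathcal M)$. The diamond norm is a semidefinite minimization whose constraints are linear in $\mathcal M$ [Wat13]. Hence (8) is a semidefinite program of size polynomial in the dimensions of $\mathcal N$.

**Lemma 2.** Let $\mathcal N$ be a channel.

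(a) If $\sigma$ is an invertible density operator and $\mathcal M_\sigma(X\otimes Y)=\mathcal N(X)\sigma^{-1}\mathcal N(Y)$, then $(\sigma,\mathcal M_\sigma)$ covers $\mathcal N$.

(b) $\Gamma(\mathcal Q\circ\mathcal N)\le\Gamma(\mathcal N)$ for every channel $\mathcal Q$.

(c) The map $X\otimes Y\mapsto XY$ has diamond norm at most one. If $\mathcal N$ has input dimension $s$, then $\Gamma(\mathcal N)\le s$.

*Proof.* (a) The matrix (7) equals $R^\dagger R$ for the block row
$$
R=\big(\sigma^{1/2},\ \sigma^{-1/2}\mathcal N(X_1),\ \dots,\ \sigma^{-1/2}\mathcal N(X_r)\big).
$$

(b) Applying $\mathcal Q$ to every block of (7) preserves positivity. So if $(\sigma,\mathcal M)$ covers $\mathcal N$, then $(\mathcal Q(\sigma),\mathcal Q\circ\mathcal M)$ covers $\mathcal Q\circ\mathcal N$. Also $\|\mathcal Q\circ\mathcal M\|_\diamond\le\|\mathcal M\|_\diamond$.

(c) We have $XY=\operatorname{Tr}_2[(X\otimes Y)\mathbb S]$. Multiplying by a unitary and taking a partial trace cannot increase the trace norm, even with a reference system. Part (a) with $\sigma=\mathbb I/s$ now gives $\Gamma(\mathcal I_s)\le s$. Part (b) extends this to $\mathcal N=\mathcal N\circ\mathcal I_s$. ∎

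We use the same notion for the state held during a protocol. Let $A$ and $B$ be Alice's and Bob's entire systems, and let $A_1,A_2$ be two copies of $A$. A state $\rho$ on $AB$ and an arbitrary operator $\Omega$ on $A_1A_2B$ define linear maps

$$
\rho[X]=\operatorname{Tr}_A\big[(X\otimes\mathbb I)\rho\big],
\qquad
\Omega[Z]=\operatorname{Tr}_{A_1A_2}\big[(Z\otimes\mathbb I)\Omega\big].
$$

For a density operator $\tau$ on $B$, we say that $(\tau,\Omega)$ *covers* $\rho$ if $(\tau,\Omega[\cdot])$ covers $\rho[\cdot]$. The operator $\Omega$ describes two replicas of Alice and one Bob, although it is generally not a state.

The next two lemmas track $\|\Omega\|_1$ through a protocol. Backward steps do not increase it.

**Lemma 3.** If $(\tau,\Omega)$ covers $\rho$ and $\Lambda$ is a backward step, then $\Lambda(\rho)$ has a cover $(\tau',\Omega')$ with $\|\Omega'\|_1\le\|\Omega\|_1$.

*Proof.* With $\Lambda$ as in (1), set

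$$
\tau'=\sum_m\mathcal Q_m(\tau),
\qquad
\Omega'=\sum_m(\mathcal P_m\otimes\mathcal P_m\otimes\mathcal Q_m)(\Omega).
$$

Both sums are channels. So $\tau'$ is a density operator and $\|\Omega'\|_1\le\|\Omega\|_1$.

Given a list $X_1,\dots,X_r$, put $X_j^m=\mathcal P_m^*(X_j)$, where $\mathcal P_m^*$ is the adjoint map. This map commutes with $\dagger$, so

$$
\Lambda(\rho)[X_j]=\sum_m\mathcal Q_m\big(\rho[X_j^m]\big),
\qquad
\Omega'[X_i^\dagger\otimes X_j]=\sum_m\mathcal Q_m\big(\Omega[(X_i^m)^\dagger\otimes X_j^m]\big).
$$

The new matrix (7) is therefore $\sum_m(\mathcal I_{r+1}\otimes\mathcal Q_m)\big(G(X_1^m,\dots,X_r^m)\big)$, where $G$ belongs to the old cover. It is positive semidefinite because each $\mathcal Q_m$ is completely positive. ∎

A channel use increases the norm by at most a fixed factor, however its input is correlated with Bob's memory.

**Lemma 4.** Let Alice hold $Aa$, and let $(\tau,\Omega)$ cover a state $\rho$ on $AaB$. Let $(\sigma,\mathcal M)$ cover a channel $\mathcal N$ from $a$ to a system $b$ held by Bob. Then $\rho'=\mathcal N(\rho)$ has a cover $(\tau',\Omega')$ with $\|\Omega'\|_1\le\|\mathcal M\|_\diamond\|\Omega\|_1$.

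*Proof.* Set $\tau'=\tau\otimes\sigma$, and obtain $\Omega'$ by applying $\mathcal M$ to the systems $a_1a_2$ of $\Omega$. The norm bound follows from the definition of the diamond norm.

Choose a basis of Hermitian operators $E_\mu$ on $\mathcal H_a$ with $\operatorname{Tr}(E_\mu E_\nu)=\delta_{\mu\nu}$. Expanding $\rho$ and $\Omega$ in this basis gives

$$
\begin{aligned}
\rho'[X]&=\sum_\nu\rho[X\otimes E_\nu]\otimes\mathcal N(E_\nu),\\
\Omega'[X^\dagger\otimes Y]&=\sum_{\mu,\nu}\Omega\big[(X\otimes E_\mu)^\dagger\otimes(Y\otimes E_\nu)\big]\otimes\mathcal M(E_\mu\otimes E_\nu).
\end{aligned} \tag{9}
$$

Fix a list $X_1,\dots,X_r$ on $A$. Let $G_\rho$ be the matrix (7) for $(\tau,\Omega)$ at the list $\{X_j\otimes E_\nu\}$. Its blocks are indexed by $0$ and the pairs $(j,\nu)$. Let $G_{\mathcal N}$ be the matrix (7) for $(\sigma,\mathcal M)$ at the list $\{E_\nu\}$. Its blocks are indexed by $0$ and $\nu$. Define a linear map on block indices by

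$$
V|0\rangle=|0\rangle|0\rangle,
\qquad
V|j\rangle=\sum_\nu|j,\nu\rangle|\nu\rangle .
$$

By (9), the matrix (7) for $(\tau',\Omega')$ and $\rho'$ equals $V^\dagger(G_\rho\otimes G_{\mathcal N})V$. It is therefore positive semidefinite. ∎

Finally, a cover of small norm limits the probability of passing a test for entanglement or secrecy.

**Lemma 5.** Let $A=\hat AA'$ and $B=\hat BB'$, where $\hat A$ and $\hat B$ have dimension $L$. Given unitaries $U_1,\dots,U_L$ on $A'B'$, define an isometry $J$ and a projector $W$ by

$$
J=\frac1{\sqrt L}\sum_i|i\rangle_{\hat A}|i\rangle_{\hat B}\otimes U_i,
\qquad W=JJ^\dagger .
$$

If $(\tau,\Omega)$ covers $\rho$, then $\big(\operatorname{Tr}W\rho\big)^2\le\|\Omega\|_1/L$.

*Proof.* Write $W=\sum_{j=1}^rX_j\otimes Y_j$, with $X_j$ on $A$ and $Y_j$ on $B$. Let $W_1$ and $W_2$ be the copies of $W$ on $A_1B$ and $A_2B$. For real $t$, let $T$ be the block column with entries $t\mathbb I,Y_1,\dots,Y_r$. Since $W=W^\dagger$ and $\operatorname{Tr}\tau=1$, condition (7) gives

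$$
\begin{aligned}
0\le\operatorname{Tr}(T^\dagger GT)
&=t^2+2t\operatorname{Tr}(W\rho)+\sum_{i,j}\operatorname{Tr}\big[(X_i^\dagger\otimes X_j\otimes Y_jY_i^\dagger)\,\Omega\big]\\
&=t^2+2t\operatorname{Tr}(W\rho)+\operatorname{Tr}(W_2W_1\Omega).
\end{aligned}
$$

Taking $t=-\operatorname{Tr}(W\rho)$ yields

$$
\big(\operatorname{Tr}W\rho\big)^2\le\operatorname{Tr}(W_2W_1\Omega)\le\|W_2W_1\|\,\|\Omega\|_1 .
$$

Let $J_1,J_2$ be the corresponding copies of $J$, each extended by the identity on the other replica. They share the register $\hat B$, so

$$
J_2^\dagger J_1=\frac1L\sum_i|i\rangle_{\hat A_1}\langle i|_{\hat A_2}\otimes(U_i^\dagger)_{A_2'B'}(U_i)_{A_1'B'} .
$$

This is $1/L$ times a unitary from $\hat A_2A_1'A_2'B'$ to $\hat A_1A_1'A_2'B'$. Hence $W_2W_1=J_2(J_2^\dagger J_1)J_1^\dagger$ has norm $1/L$. ∎

**Theorem 1.** Every backward protocol of size $L$ over finite-dimensional channels $\mathcal N_1,\dots,\mathcal N_n$, for either entanglement or key, has fidelity satisfying

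$$
F^2\le\frac1L\prod_{t=1}^n\Gamma(\mathcal N_t). \tag{10}
$$

In particular,

$$
\mathcal E_\leftarrow(\mathcal N)\le\mathcal K_\leftarrow(\mathcal N)\le\log\Gamma(\mathcal N),
$$

and a backward protocol of rate $R$ over $n$ uses of $\mathcal N$ has $F\le2^{-n(R-\log\Gamma(\mathcal N))/2}$.

*Proof.* The initial one-dimensional state is covered by $\tau=\Omega=1$. Choose a cover $(\sigma_t,\mathcal M_t)$ of each $\mathcal N_t$. By Lemmas 3 and 4, the final state $\rho$ of any backward protocol has a cover with $\|\Omega\|_1\le\prod_t\|\mathcal M_t\|_\diamond$.

For entanglement, apply Lemma 5 with trivial $A'B'$, so that $W=\Phi_L$. Taking the infimum over the covers gives (10).

For key, we use the standard passage to private states [HHHO09, WTB17]. In each backward step, replace $\mathcal P_m$ by an isometric dilation $V_m$ whose extra output Alice keeps. If $\mathcal Q_m$ has Kraus operators $Q_{m,l}$, replace it by the single Kraus operator
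$$
\tilde Q_m=\sum_lQ_{m,l}\otimes|l,m\rangle,
$$
whose extra output Bob keeps. The result is still a backward protocol. Including the eavesdropper's copy of the message, each step is the isometry $\sum_mV_m\otimes\tilde Q_m\otimes|m\rangle_E$.

The protocol now ends in a pure state $|\psi\rangle$ on $\hat A\hat BA'B'E$, where $A'B'$ collects the extra outputs. Its marginal on $\hat A\hat BE$ is unchanged. Enlarge $A'$ by a fixed pure state if necessary. By Uhlmann's theorem, the optimal $\kappa$ in (2) has a purification $|\varphi\rangle$ with $|\langle\varphi|\psi\rangle|^2=F$.

Any purification of $\kappa$ has the form $L^{-1/2}\sum_i|ii\rangle|\varphi_i\rangle$, where each $|\varphi_i\rangle$ purifies $\omega_E$. Thus $|\varphi_i\rangle=U_i|\varphi_1\rangle$ for some unitaries $U_i$ on $A'B'$. The projector $W$ built from these unitaries fixes $|\varphi\rangle$. Therefore $\operatorname{Tr}(W\rho)\ge F$ for $\rho=\operatorname{Tr}_E|\psi\rangle\langle\psi|$, and Lemma 5 again gives (10). ∎

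### 4.3 Backward only bound for hidden rails

We now bound $\Gamma$ for the hidden-rail channel. The two replicas interfere only when their data land on the same rail, and (4) makes this rare.

**Lemma 6.** $\displaystyle\Gamma(\mathcal R_{d,k})\le1+\frac{2(d-1)}{k+1}$.

*Proof.* Use Lemma 2(a) with $\sigma=\mathbb I/\big((k+1)d^k\big)$. From (5),

$$
\mathcal M_\sigma\big((X\otimes C)\otimes(Y\otimes D)\big)
=\frac1{k+1}\sum_{\theta,x,y}\operatorname{Tr}(P^\theta_xC)\operatorname{Tr}(P^\theta_yD)\;|\theta\rangle\langle\theta|\otimes\mathcal M_{xy}(X\otimes Y),
$$

where $\mathcal M_{xy}(X\otimes Y)=d^{\,2-k}X^{(x)}Y^{(y)}$.

If $x\ne y$, then $\mathcal M_{xy}$ puts its two inputs on rails $x$ and $y$, and puts $\mathbb I/d$ on the other $k-2$ rails. It is a channel. If $x=y$, it puts $d\,XY$ on rail $x$ and $\mathbb I/d$ on the other $k-1$ rails. With Lemma 2(c), the two cases give

$$
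\|\mathcal M_{xy}\|_\diamond\le w_{xy}:=1+(d-1)\delta_{xy}.
$$

Let $u,v$ be unit vectors on the two data systems, the two controls and a reference. Let $u_{\theta xy}$ and $v_{\theta xy}$ be their partial inner products with $|e^\theta_x\rangle|e^\theta_y\rangle$ on the controls. Then

$$
(\mathcal M_\sigma\otimes\mathcal I)(|u\rangle\langle v|)
=\frac1{k+1}\sum_{\theta,x,y}|\theta\rangle\langle\theta|\otimes(\mathcal M_{xy}\otimes\mathcal I)\big(|u_{\theta xy}\rangle\langle v_{\theta xy}|\big).
$$

By the triangle and Cauchy–Schwarz inequalities, the trace norm of this operator is at most

$$
\frac1{k+1}\sum_{\theta,x,y}w_{xy}\|u_{\theta xy}\|\,\|v_{\theta xy}\|
\le\sqrt{\langle u|H|u\rangle\langle v|H|v\rangle}\le\|H\|.
$$

Here $H$ acts on the controls, and (4) gives

$$
H=\frac1{k+1}\sum_{\theta,x,y}w_{xy}\,P^\theta_x\otimes P^\theta_y
=\mathbb I+\frac{d-1}{k+1}(\mathbb I+\mathbb S).
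$$

Its norm is $1+2(d-1)/(k+1)$. ∎

**Theorem 2.** Let $\mathcal N$ be a finite-dimensional channel with input dimension $d\ge2$, and let $k$ be a prime power. Then

$$
\mathcal E_\leftrightarrow(\mathcal N^{[k]})=\mathcal E_\leftrightarrow(\mathcal N),
\qquad
\mathcal E_\leftarrow(\mathcal N^{[k]})\le\mathcal K_\leftarrow(\mathcal N^{[k]})\le\log\Big(1+\frac{2(d-1)}{k+1}\Big). \tag{11}
$$

At any fixed rate above the last bound, the fidelity of backward protocols decays exponentially in the number of channel uses.

*Proof.* The equality is Lemma 1. By (6) and Lemma 2(b), $\Gamma(\mathcal N^{[k]})\le\Gamma(\mathcal R_{d,k})$. The remaining claims follow from Lemma 6 and Theorem 1. ∎

Taking $\mathcal N=\mathcal I_d$ gives the following separations, where $k$ and $d$ are prime powers.

| Channel | Input dimension | $\mathcal E_\leftrightarrow=\mathcal K_\leftrightarrow$ | Upper bound on $\mathcal E_\leftarrow$ and $\mathcal K_\leftarrow$ |
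|---|---|---|---|
| $\mathcal R_{2,2}$ | $4$ | $1$ | $\log(5/3)<0.737$ |
| $\mathcal R_{2,k}$ | $2k$ | $1$ | $3/k$ |
| $\mathcal R_{d,d}$ | $d^2$ | $\log d$ | $\log3$ |
| $\mathcal R_{d,d^2}$ | $d^3$ | $\log d$ | $3/d$ |

The first channel is simple to describe. It measures one qubit in a random Pauli basis and reports the basis. The unreported outcome decides whether the data qubit is swapped with a maximally mixed qubit before both are delivered.

### 4.4 A backward only protocol

Alice can send the rail labels through the channel itself. For $d\le k\le d^2$, this comes within a constant factor of the bound (11).

**Lemma 7.** Let $k\ge d$ and $\eta=(d-1)/k$. Then

$$
\frac{\eta}{3}\cdot\frac{\log d}{\log k}\le\mathcal E_\leftarrow(\mathcal R_{d,k})\le3\eta .
$$

*Proof.* The upper bound follows from (11) and $\log(1+2\eta)\le2\eta\log e\le3\eta$.

For the lower bound, Alice feeds halves of $\Phi_d$ and $\Phi_k$ into each of $n$ channel uses. Bob announces the bases, and Alice learns the $n$ rail labels as in Lemma 1. Appendix A shows that the channel's classical capacity exceeds $\eta/2$. She can therefore send the labels with vanishing error in $\lceil2n(\log k)/\eta\rceil$ further uses. Bob then selects the correct rails, and they share $\Phi_d^{\otimes n}$. The rate is $\eta\log d/(\eta+2\log k)$, and $\eta\le1\le\log k$. ∎

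## 5 Evaluation of the Results

We first compare the separation with the largest one that the input dimension allows.

**Theorem 3.** (a) For every integer $D\ge4$, the supremum of $\mathcal E_\leftrightarrow-\mathcal E_\leftarrow$ over channels with input dimension $D$ lies between $\frac12\log D-\log6$ and $\frac12\log D$.

(b) To each finite-dimensional channel with input dimension $D\ge2$, assign the point $(\mathcal E_\leftarrow/\log D,\ \mathcal E_\leftrightarrow/\log D)$. The closure of the set of all these points, over all $D$, is the triangle

$$
\Big\{(\alpha,\beta):\ 0\le\alpha\le\beta\le\frac{1+\alpha}2\Big\}.
$$

*Proof.* The bounds (3), with $S(\rho)\le\log D$ and $\mathcal E\le\mathcal E_\leftarrow$, give

$$
2\,\mathcal E_\leftrightarrow\le\log D+\mathcal E_\leftarrow .
$$

This proves the upper bound in (a). It also shows that every point in (b) lies in the triangle.

For the lower bound in (a), let $d$ be the largest power of two with $d^2\le D$, so that $d>\sqrt D/2$. Precede $\mathcal R_{d,d}$ by a channel from dimension $D$ to dimension $d^2$ that acts as the identity on a $d^2$-dimensional subspace. The resulting channel and $\mathcal R_{d,d}$ simulate each other through Alice's local operations, so they have the same capacities. By Theorem 2, the gap is at least $\log d-\log3>\frac12\log D-\log6$.

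To fill the triangle, consider $\mathcal I_{2^r}\otimes\mathcal R_{2^s,2^s}$ with $t$ additional input qubits that are discarded. Here $\log D=r+2s+t$. The simulations in Lemma 1 give $\mathcal E_\leftrightarrow=r+s$. The noiseless factor gives $\mathcal E_\leftarrow\ge r$. One use of the product is a use of each factor in turn, so (10), Lemma 2(c) and Lemma 6 give $\mathcal E_\leftarrow\le r+\log3$. For $(\alpha,\beta)$ in the triangle, take

$$
r=\lfloor\alpha m\rfloor,\qquad s=\lfloor(\beta-\alpha)m\rfloor+1,\qquad t=\lfloor(1+\alpha-2\beta)m\rfloor .
$$

Then $\log D=m+O(1)$, and the assigned points converge to $(\alpha,\beta)$ as $m\to\infty$. ∎

The converse also shows how much forward communication is needed to close the gap. Let $\mathcal E_f$ be the entanglement sharing capacity when backward messages are free and Alice may send $f$ classical bits per channel use. Her messages may come at any stage, from fixed alphabets whose sizes have product at most $2^{nf}$.

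**Corollary 1.** For every prime power $d$ and every $f\ge0$,

$$
\min\{f,\log d\}\le\mathcal E_f(\mathcal R_{d,d})\le\min\{f+\log3,\ \log d\}.
$$

*Proof.* The protocol in Lemma 1 turns one channel use and $\log d$ forward bits into $\log d$ ebits. Running it on a fraction of the uses gives the lower bound.

A forward message with $s$ values is one use of a completely dephasing channel with input dimension $s$. By Lemma 2(c), all forward messages together contribute a factor of at most $2^{nf}$ to (10). This gives $\mathcal E_f\le f+\log3$. Finally, $\mathcal E_f\le\mathcal E_\leftrightarrow=\log d$. ∎

The separation survives damping and dephasing on the rails. Let $\mathcal F$ be the qubit channel that combines dephasing with probability $0\le p<1/2$ and amplitude damping with probability $0\le g<1$. The dual-rail protocol of [SAJS24] shows that

$$
\mathcal E_\leftrightarrow(\mathcal F)\ge Y(p,g):=\frac{1-g}2\Big[1-h\big(2p(1-p)\big)\Big]>0,
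$$

where $h$ is the binary entropy. Theorem 2 then gives

$$
\mathcal E_\leftrightarrow(\mathcal F^{[k]})\ge Y(p,g),
\qquad
\mathcal K_\leftarrow(\mathcal F^{[k]})\le\log\frac{k+3}{k+1}.
$$

For each such $(p,g)$, the ratio $\mathcal E_\leftrightarrow/\mathcal E_\leftarrow$ of $\mathcal F^{[k]}$ therefore grows without bound in $k$. For weak enough noise, two rails already give a strict gap, because the coherent information of $\mathcal F$ then exceeds $\log(5/3)$.

## 6 Discussion

Forward classical messages add nothing to a channel's entanglement sharing capacity on their own. Together with backward messages, they can account for nearly all of it. In the hidden-rail channel, Alice learns where the entanglement is only after Bob has spoken, and Bob needs that information to use it. Theorems 1 and 2 show that no adaptive use of the channel can replace her reply at a comparable rate.

The results have three limits.

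First, we have not decided whether $\mathcal E_\leftarrow=\mathcal E_\leftrightarrow$ for the damping-dephasing channel itself. The quantity $\Gamma$ charges for classical transmission as well as quantum transmission. We therefore do not expect it to improve the two-way bounds of [Pir26a, Pir26b] for that channel.

Second, our smallest example has input dimension four. We do not know whether a gap can occur for a qubit or qutrit input.

Third, Theorem 3 is optimal in terms of the input dimension only, and the output of $\mathcal R_{d,d}$ is very large. The gap can grow linearly in the number of both input and output qubits. Indeed, $\mathcal R_{2,2}^{\otimes m}$ has dimensions $4^m$ and $12^m$, and (10) gives it a gap of at least $m\log(6/5)$. We do not know whether the backward capacity can stay bounded while the two-way capacity grows in proportion to the number of output qubits.

## A Classical rate of the hidden-rail channel

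Lemma 7 uses the following claim: for $k\ge d$ and $\eta=(d-1)/k$, the classical capacity of $\mathcal R_{d,k}$ exceeds $\eta/2$.

*Proof.* Alice sends a uniformly random standard basis state $|z\rangle$ as data, with a maximally mixed control. Bob measures every rail in the standard basis and obtains a string $b=(b_1,\dots,b_k)$. This defines the classical channel

$$
\Pr(b\mid z)=d^{-k}(1+t),
\qquad
t=\frac dk\,\#\{i:b_i=z\}-1 .
$$

Its output is uniformly distributed. Its mutual information in nats is therefore $I=\mathbb E[(1+t)\ln(1+t)]$, where the expectation is over uniform $b$ at any fixed $z$. Under that distribution the count in $t$ is binomial with parameters $k$ and $1/d$. Hence

$$
\mathbb E\,t=0,\qquad \mathbb E\,t^2=\eta,\qquad \mathbb E\,t^3=\frac{(d-1)(d-2)}{k^2}\le\eta^2 .
$$

For $t\ge-1$ we use the standard inequality

$$
(1+t)\ln(1+t)-t\ge\frac{t^2}{2+2t/3}.
$$

To check it, multiply the difference of the two sides by $2+2t/3$. The resulting function and its first derivative vanish at $t=0$. Its second derivative is $\frac43\big[\ln(1+t)-\frac t{1+t}\big]\ge0$.

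The Cauchy–Schwarz inequality and $\eta\le1$ now give

$$
I\ge\mathbb E\,\frac{t^2}{2+2t/3}
\ge\frac{(\mathbb E\,t^2)^2}{2\,\mathbb E\,t^2+\frac23\,\mathbb E\,t^3}
\ge\frac{\eta}{2+2\eta/3}\ge\frac{3\eta}8 .
$$

In bits this is at least $\frac38\eta\log e>\eta/2$. Shannon's coding theorem completes the proof. ∎
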